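\documentclass[a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\fsl}{\mathfrak{sl}}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\covol}{covol}
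\DeclareMathOperator{\hgt}{ht}

\title{\textbf{On the Density of Lee Metric Codes over Galois Rings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic proportion of free codes over a Galois ring of degree $m\ge2$ that have a given minimum Lee distance, for fixed length $n\ge3$ and fixed rank $1\le k<n$, as the residue characteristic tends to infinity. The Lee weight depends on a basis of the ring. We allow arbitrary bases and classify the limits along subsequences by number fields of degree dividing $m$. In particular, codes attaining the Gilbert-Varshamov bound are neither dense nor sparse, whatever the bases are. For power bases whose defining polynomials have height tending to infinity, the limit is that of a random lattice, and the best codes asymptotically match the densest lattice packing of cross-polytopes.
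\end{abstract}

\section{Introduction}
Counting the codes that reach a given minimum distance tells us what to expect from a code chosen at random. Over a finite field of growing size, the answer is governed by the volume of the balls of the metric \cite{ghrw}, and for $\F_q$-linear rank metric codes even the limit at the threshold is now known \cite{adkl}. Horlemann, Weger and Willenborg \cite{hww} took the question to free codes over a Galois extension of a finite chain ring. Their technique needs a metric that does not increase under scalar multiplication, and they point out that this leaves out the Lee metric. In their setting a short codeword brings all its multiples with it. The threshold for the volume therefore gains a factor equal to the size of the ring of scalars, and codes at the Gilbert-Varshamov (GV) bound are dense as the residue field grows \cite[Theorems 4.2 and 4.5]{hww}. The density results for the Lee metric in \cite{bhkw,bw} concern growing length or Singleton-type bounds.

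In this paper we determine how much of this picture survives in the Lee metric. We consider free codes of fixed length $n\ge3$ and fixed rank $1\le k<n$ over a Galois extension $S$ of $\Z/p^s\Z$ of fixed degree $m\ge2$, and let $p\to\infty$. The Lee weight is taken with respect to an arbitrary basis of $S$. Along a subsequence, the integer matrices that keep acting as multiplications of $S$ span a number field $K$. We prove that the density converges to a limit that depends on the rings and bases only through $K$, viewed as a field of matrices (Theorems \ref{thm:main} and \ref{thm:lee}), and we determine which fields occur (Proposition \ref{prop:fields}). This has three consequences.
\begin{itemize}
\item[(i)] At the GV bound the density stays above $1/2$ and away from $1$, for every choice of bases (Corollary \ref{cor:gv}). Hence the density statement of \cite{hww} does not extend to the Lee metric.
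\item[(ii)] For the power basis of $S=(\Z/p^s\Z)[X]/\langle h\rangle$, the $S$-linearity has no effect on the limit exactly when the height of $h$ tends to infinity, which is the case for almost all $h$ (Theorem \ref{thm:power}). The factor $|S|$ in the threshold is then replaced by $2\zeta(mn)$.
\item[(iii)] In that case we obtain a sharp lower bound for the best minimum distance. Asymptotically, $S$-linear codes are as good as the best additive codes of the same size (Corollary \ref{cor:best}).
\end{itemize}

We prove these results by showing that the lattices obtained from the codes by Construction A equidistribute. The closest earlier results concern Hecke points \cite{cou,gm,eo}. They cover codes over $\Z/p^s\Z$ itself and codes over the residue rings of one fixed number field, which is our case $[K:\Q]=m$; see \cite{gsv} for the statistics of the resulting module lattices. For other bases our codes form a small subset of a Hecke orbit. Loeliger's averaging argument \cite{loeliger} still gives the expected number of short vectors, but not the distribution of the minimum. To our knowledge the case $[K:\Q]<m$, which includes almost every defining polynomial, is new. The idea of turning a finite orbit into a closed orbit in a product space and applying the theorem of Mozes and Shah \cite{ms} is taken from Eskin and Oh \cite{eo}. We apply it to the much smaller group $\SL_n(\Z)$, which acts on the codes for every basis. No result of \cite{hww} is used in the proofs.

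\section{Preliminaries}
Throughout, $m\ge2$ and $1\le k<n$ are fixed integers and $N=nm$. For a prime $p$ and $s\ge1$ we write $M=p^s$ and $\mR=\Z/M\Z$. We let $S=\mR[X]/\langle h\rangle$, where $h$ is monic of degree $m$ and irreducible modulo $p$. A \emph{code} is a free $S$-submodule of $S^n$ of rank $k$, and a \emph{random code} is chosen uniformly among them.

A \emph{based ring} is such a ring $S$ together with an $\mR$-basis. The basis identifies $S$ with $\mR^m$ and $S^n$ with $\mR^{m\times n}$. The \emph{Lee weight} of a word is the smallest $\ell_1$-norm of an integer matrix that represents it. We denote by $D^L(\mC)$ the minimum Lee distance of $\mC$, by $\mathbf v^L(S^n,d)$ the number of words of weight less than $d$, and by
\[
\delta^L(S^n,k,d):=\Pr\bigl(D^L(\mC)\ge d\bigr)
\]
the \emph{density} of codes with minimum distance at least $d$. The paper \cite{hww} also considers codes that are only linear over a Galois subring $\bar S$ of degree $\ell$. If the basis of $S$ is the product of a basis of $\bar S$ and an $\bar S$-basis of $S$, these are codes of length $N/\ell$ over the based ring $\bar S$. They are thus covered for $\ell\ge2$ and $N/\ell\ge3$.

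Let $V=\R^{m\times n}=\R^m\otimes\R^n$, with integer points $V_\Z$ and rational points $V_\Q$. A matrix $\beta\in\R^{m\times m}$ acts on $V$ as $\beta\otimes1$, and $g\in\R^{n\times n}$ acts as $1\otimes g$. We write $\|\beta\|$ for the largest absolute value of an entry of $\beta$. Let $\mX$ be the space of lattices of covolume $1$ in $V$, and let $\lambda_1(\Lambda)$ be the smallest $\ell_1$-norm of a nonzero vector of $\Lambda$. The function $\lambda_1$ is continuous, and the sets $\{\lambda_1\ge\varepsilon\}$ are compact by Mahler's criterion. The preimage $\hat\mC\subseteq V_\Z$ of a code has index $M^{m(n-k)}$, so
\[
\Lambda(\mC):=M^{-(1-k/n)}\,\hat\mC\in\mX .
\]
We have $\lambda_1(\hat\mC)=\min\{D^L(\mC),M\}$, and $\lambda_1$ is bounded on $\mX$ by Minkowski's theorem. Hence, for large $M$,
\begin{equation}\label{eq:leelattice}
D^L(\mC)=M^{1-k/n}\,\lambda_1(\Lambda(\mC)).
\end{equation}

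Let $K$ be a subfield of $\Q^{m\times m}$, always assumed to contain the identity matrix. Its degree $e$ divides $m$. We put $\mO=K\cap\Z^{m\times m}$ and $K_\R=K\otimes\R=\prod_vK_v$, where $v$ runs over the infinite places. Let
\[
G_K\cong\prod_v\SL_{N/e}(K_v)
\]
be the group of $K_\R$-linear automorphisms of $V$ with determinant $1$ over $K_\R$. It contains $\SL_n(\R)$. Let $\Gamma_K$ be the stabilizer of $V_\Z$ in $G_K$. By the theory of arithmetic groups \cite{bh}, the orbit $\mX_K:=G_KV_\Z\cong G_K/\Gamma_K$ is closed in $\mX$ and carries a unique $G_K$-invariant probability measure $\mu_K$. In particular, $\mu_\Q$ is the usual measure on $\mX_\Q=\mX$.

We call $\beta\in\Z^{m\times m}$ a \emph{multiplier} of a based ring $S$ if its reduction modulo $M$ is $S$-linear, i.e., is the multiplication by an element of $S$. Consider a sequence $(S_i)$ of based rings, with parameters $p_i$ and $M_i=p_i^{s_i}\to\infty$. We say that it has \emph{limit field} $K$ if
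\begin{itemize}
\item[(i)] every $\beta\in\mO$ is a multiplier of $S_i$ for all but finitely many $i$;
\item[(ii)] every $\beta\in\Z^{m\times m}\setminus\mO$ is a multiplier of $S_i$ for only finitely many $i$.
\end{itemize}
For $p_i\to\infty$ this is no restriction, up to passing to subsequences.

\begin{proposition}\label{prop:fields}
Every sequence of based rings with $p_i\to\infty$ has a subsequence with a limit field. The limit fields of such sequences are exactly the subfields of $\Q^{m\times m}$ in which infinitely many primes are inert.
\end{proposition}
\begin{proof}
By a diagonal argument we may assume that each integer matrix is a multiplier either for all large $i$ or for no large $i$. The matrices of the first kind form a ring $\mO$. Since $p_i\to\infty$, the ring $\mO$ contains $\beta\in\Z^{m\times m}$ whenever it contains a nonzero multiple of $\beta$. Modulo $p_i$, multipliers commute and are zero or invertible. Thus $\mO$ is commutative and its nonzero elements are nonsingular, so $K=\Q\mO$ is a field, and it is the limit field. For large $i$ the ring $\mO/p_i\mO$ embeds into the field $S_i/p_iS_i$, so $p_i$ is inert.

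Conversely, let $p$ be a large prime that is inert in $K$. Then $\mO/p\mO$ is a subfield of $\F_p^{m\times m}$ with centralizer $Z\cong\F_{p^e}^{(m/e)\times(m/e)}$, and it lies in a subfield $F\subseteq Z$ of order $p^m$. For $g\in Z^*$, the field $gFg^{-1}$ is the set of multiplications of a based ring with $s=1$, and all elements of $\mO$ are multipliers. Fix an integer matrix $\beta\notin\mO$. For large $p$ it does not centralize $Z$, and since $|Z^*|\ge|Z|/4$, it has at least $p/4$ conjugates under $Z^*$. At most $m$ of them lie in $F$, as they are roots of one polynomial of degree $m$. So $\beta$ is a multiplier for a proportion at most $4m/p$ of all $g$. Hence we can choose $g$ such that no $\beta\notin\mO$ with $\|\beta\|\le T_p$ is a multiplier, where $T_p\to\infty$ slowly.
\end{proof}

\section{Equidistribution of a Single Orbit}
In this section we fix $K$ and write $G=G_K$, $\Gamma=\Gamma_K$, $G_0=\SL_n(\R)$ and $\Gamma_0=\SL_n(\Z)$. We use the following consequence of Ratner's measure classification \cite{ratner}.

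\begin{theorem}\cite[Theorem 1.1]{ms}\label{thm:ms}
Let $Y$ be the quotient of a connected Lie group by a lattice, and let $U$ be a unipotent one-parameter subgroup. Let $\sigma_i$ be $U$-invariant ergodic probability measures on $Y$ that converge weakly to a probability measure $\sigma$. Let $L$ be the stabilizer of $\sigma$, and let $y\in\supp\sigma$. Then $\supp\sigma=Ly$, and there are group elements $g_i\to1$ such that $g_iy\in\supp\sigma_i\subseteq g_iLy$ for all large $i$.
\end{theorem}

The next lemma is the place where we need $n\ge3$. Its first step is the usual coordinatization of Lie algebras graded by a root system of type $A$, see \cite{bm}. We put $\mathfrak s=1\otimes\fsl_n(\R)$.

\begin{lemma}\label{lem:lie}
Let $n\ge3$ and let $\mathfrak h\subseteq\End(V)$ be a Lie subalgebra normalized by $\mathfrak s$. There is a subspace $\mA\subseteq\R^{m\times m}$, closed under products and with $\mA\otimes\fsl_n\subseteq\mathfrak h$, that has the following property. If $c_i\to1$ in $\GL(V)$ and $c_i^{-1}\mathfrak sc_i\subseteq\mathfrak h+\mathfrak s$ for all large $i$, then
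\[
c_i^{-1}(1\otimes\R^{n\times n})c_i\subseteq(\mA+\R1)\otimes\R^{n\times n}\qquad\text{for all large }i.
\]
\end{lemma}
\begin{proof}
As an $\mathfrak s$-module, $\End(V)$ is the direct sum of $\R^{m\times m}\otimes\fsl_n$, a multiple of the absolutely irreducible adjoint module, and of the trivial module $\R^{m\times m}\otimes1$. Hence $\mathfrak h=(\mA\otimes\fsl_n)\oplus(\mathcal D\otimes1)$ for two subspaces $\mA,\mathcal D$ of $\R^{m\times m}$. The identities
\[
[\alpha\otimes E_{12},\alpha'\otimes E_{23}]=\alpha\alpha'\otimes E_{13},\qquad
[\beta\otimes1,\alpha\otimes E_{12}]=[\beta,\alpha]\otimes E_{12}
\]
show that $\mA\mA\subseteq\mA$ and $[\mathcal D,\mA]\subseteq\mA$. Therefore the Lie algebra $\mathfrak p=\mathfrak h+\mathfrak s$ normalizes the associative algebra $\mathcal P=(\mA+\R1)\otimes\R^{n\times n}$, and $\mathfrak p_0=\mathfrak p\cap\mathcal P$ is an ideal of $\mathfrak p$ containing $\mathfrak s$.

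Conjugation by $c_i$ induces homomorphisms $\phi_i:\fsl_n\to\mathfrak p/\mathfrak p_0$, and these tend to $0$. In any finite-dimensional representation of $\fsl_n$, the element $E_{11}-E_{22}$ is diagonalizable with integer eigenvalues. So $\operatorname{ad}\phi_i(E_{11}-E_{22})=0$ for large $i$. As $\fsl_n$ is simple, $\operatorname{ad}\circ\,\phi_i=0$, so the image of $\phi_i$ is abelian and $\phi_i=0$. Thus $c_i^{-1}\mathfrak sc_i\subseteq\mathcal P$, and the claim follows since $1\in\mathcal P$.
\end{proof}

We call a lattice \emph{rational} if it is a real multiple of a sublattice of $V_\Z$. A rational lattice $\Lambda\in\mX_K$ has a finite $\Gamma_0$-orbit, and we denote by $\nu_\Lambda$ the uniform probability measure on it. We define
\begin{align*}
A(\Lambda)&:=\int\lambda_1^{-1}\,d\nu_\Lambda,\\
B(\Lambda)&:=\inf_W\ \covol\bigl(\Lambda\cap(W\otimes\R^n)\bigr),\\
C(\Lambda)&:=\inf\bigl\{\|\beta\|:\beta\in\R^{m\times m}\setminus K,\ \beta\Lambda\subseteq\Lambda\bigr\}.
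\end{align*}
Here $W$ runs over the nonzero proper subspaces of $\R^m$ that are defined over $\Q$, and the covolume is the Euclidean one in $W\otimes\R^n$. These quantities measure three obstructions to equidistribution: escape of mass, invariant sublattices and additional endomorphisms. We show that there are no others.

\begin{theorem}\label{thm:orbit}
Let $n\ge3$ and let $\Lambda_i\in\mX_K$ be rational lattices. If $A(\Lambda_i)$ is bounded, $B(\Lambda_i)\to\infty$ and $C(\Lambda_i)\to\infty$, then $\nu_{\Lambda_i}$ converges weakly to $\mu_K$.
\end{theorem}
\begin{proof}
The bound on $A(\Lambda_i)$ makes the sequence tight. So we may assume that $\nu_{\Lambda_i}$ converges to a $\Gamma_0$-invariant probability measure $\nu$, and we have to show $\nu=\mu_K$.

\emph{Step 1: passing to closed orbits.}
Let $Y=G_0/\Gamma_0\times\mX_K$, and let $H=\{(g,g):g\in G_0\}\subseteq G_0\times G$. Define probability measures on $Y$ by
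\[
\sigma_i=\int_{G_0/\Gamma_0}\delta_{g\Gamma_0}\otimes g\nu_{\Lambda_i}\,dg,\qquad
\sigma=\int_{G_0/\Gamma_0}\delta_{g\Gamma_0}\otimes g\nu\,dg ,
\]
where $\delta_{g\Gamma_0}$ is a point mass. Then $\sigma_i\to\sigma$ by dominated convergence. The measure $\sigma_i$ is the $H$-invariant probability measure on the closed orbit $H(\Gamma_0,\Lambda_i)$. By Moore's theorem \cite{moore} it is ergodic for every nontrivial unipotent one-parameter subgroup of $H$. Theorem \ref{thm:ms} gives a closed subgroup $L\supseteq H$ stabilizing $\sigma$, a point $y$ and elements $g_i\to1$ with
\[
\supp\sigma_i=Hg_iy\subseteq g_iLy\qquad\text{for large }i.
\]
Since $H$ is connected and the stabilizer of $y$ is countable, $g_i^{-1}Hg_i\subseteq L$.

Let $\mathfrak h=\{\xi:(0,\xi)\in\operatorname{Lie}L\}$. As $H\subseteq L$, the algebra $\mathfrak h$ is normalized by $\mathfrak s$, and the second projection of $\operatorname{Lie}L$ is $\mathfrak h+\mathfrak s$. Let $c_i\in G$ be the second component of $g_i$. Then $c_i\to1$ and $c_i^{-1}\mathfrak sc_i\subseteq\mathfrak h+\mathfrak s$. With $\mA$ as in Lemma \ref{lem:lie}, there is an $i_0$ such that, for $i\ge i_0$, we have $g_iy\in\supp\sigma_i$ and
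\begin{equation}\label{eq:incl}
c_i^{-1}(1\otimes\R^{n\times n})c_i\subseteq(\mA+\R1)\otimes\R^{n\times n}.
\end{equation}

\emph{Step 2: a rational algebra.}
Write the second component of $y$ as $bV_\Z$ with $b\in G$, and put $b_i=c_ib$, so that $b_i\to b$. For $i\ge i_0$ we have $b_iV_\Z=u_i\Lambda_i$ with some $u_i\in G_0$. The map $b_i'=u_i^{-1}b_i$ sends $V_\Z$ onto the rational lattice $\Lambda_i$, so it is a real multiple of a rational matrix. Hence the algebra
\[
\mE_i:=b_i^{-1}(1\otimes\R^{n\times n})b_i=(b_i')^{-1}(1\otimes\R^{n\times n})b_i'
\]
is defined over $\Q$. Let $\mE\subseteq\End(V_\Q)$ be the algebra generated by the rational points of all $\mE_i$ with $i\ge i_0$. It commutes with $K$. We claim that $\mE=\End_K(V_\Q)$.

First, $V_\Q$ is a simple $\mE$-module. Otherwise, let $P$ be the real span of a nonzero proper submodule. Then $b_i'P$ is rational and invariant under $1\otimes\R^{n\times n}$, so $b_i'P=W_i\otimes\R^n$ with $W_i$ as in the definition of $B$. The element $u_i$ preserves this subspace and acts on it with determinant $1$. Therefore
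\[
B(\Lambda_i)\le\covol\bigl(b_i'(P\cap V_\Z)\bigr)=\covol\bigl(b_i(P\cap V_\Z)\bigr).
\]
The right-hand side is bounded, which is a contradiction.

Second, the centralizer of $\mE$ is $K$. Let $z\in\End(V_\Z)$ commute with $\mE$. Then $b_izb_i^{-1}$ commutes with $1\otimes\R^{n\times n}$, so it equals $\beta_i\otimes1$ for a bounded sequence $\beta_i$. It also equals $b_i'z(b_i')^{-1}$, so $\beta_i\Lambda_i\subseteq\Lambda_i$. As $C(\Lambda_i)\to\infty$, we get $\beta_i\in K$ for large $i$. Since $b_i$ commutes with $K$, it follows that $z=\beta_i\otimes1$ lies in $K$. The claim now follows from the Jacobson density theorem.

\emph{Step 3: invariance of the limit.}
Let $\mB\cong\prod_vK_v^{(m/e)\times(m/e)}$ be the centralizer of $K$ in $\R^{m\times m}$. By Step 2, the real span of $\mE$ is $\mB\otimes\R^{n\times n}$, and this algebra is normalized by $b$. The algebra $b\mE_ib^{-1}$ is the left-hand side of \eqref{eq:incl}, so $\mB\subseteq\mA+\R1$. Moreover $\mA\subseteq\mB$, because $\mathfrak h\subseteq\operatorname{Lie}G$. Thus $\mA$ is an ideal of codimension at most $1$ in $\mB$. As $\dim\mB=m^2/e\ge2$, it contains a simple factor $\mB_v$ of $\mB$.

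Let $G_v\cong\SL_{N/e}(K_v)$ be the corresponding factor of $G$. Write the elements of $\mB_v\otimes\R^{n\times n}$ as $n\times n$ block matrices. The algebra $\mathfrak h$ contains all off-diagonal blocks, and these generate $\operatorname{Lie}G_v$. Hence $\sigma$ is invariant under $1\times G_v$. For $x\in G_v$ this gives $xg\nu=g\nu$ for almost all $g\in G_0$, and then for $g=1$ by continuity. So $\nu$ is $G_v$-invariant.

Lift $\nu$ to a right $\Gamma$-invariant Radon measure on $G$. It is left invariant under the unimodular direct factor $G_v$, so it is also right invariant under $G_v$. With respect to a $K$-basis of $V_\Q$, the group $\Gamma$ contains all elementary matrices with off-diagonal entry in $c\mO$, for some integer $c\ge1$. Since $K_v+c\mO$ is dense in $K_\R$, the group $G_v\Gamma$ is dense in $G$. The lift is therefore a Haar measure, and $\nu=\mu_K$.
\end{proof}

\section{The Asymptotics of $S$-linear Codes}
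We now check the hypotheses of Theorem \ref{thm:orbit} for the rational lattices $\Lambda(\mC)$. The group $\SL_n(\Z)$ permutes the codes, whatever the basis is, and $\Lambda(g\mC)=g\Lambda(\mC)$. In the following three lemmas, $(S_i)$ is a sequence of based rings with $M_i\to\infty$ and limit field $K$. We omit the index $i$ where possible.

\begin{lemma}\label{lem:inXK}
For all large $i$, every code satisfies $\Lambda(\mC)\in\mX_K$.
\end{lemma}
\begin{proof}
For large $i$, all elements of $\mO$ are multipliers. Then $\mO/p\mO$ embeds into $S/pS$, so it is a field, and $\mR'=\mO/M\mO$ is a local ring. By Nakayama's lemma and counting, a finite $\mR'$-module that is free over $\mR$ is free over $\mR'$. This applies to $S^n$, $\mC$ and $S^n/\mC$. Consequently, an element of $\SL_{\mR'}(S^n)$ maps the code $\mC_0=S^k\times\{0\}$ to $\mC$.

Lift an $\mR'$-basis of $S^n$ to $V_\Z$. The lifts form a $K$-basis of $V_\Q$ and generate an $\mO$-submodule of $V_\Z$ whose index $c$ is prime to $p$. In this basis, the elementary matrices with off-diagonal entry in $c\mO$ lie in $\Gamma_K$, and their reductions generate $\SL_{\mR'}(S^n)$. Hence $\Lambda(\mC)\in\Gamma_K\Lambda(\mC_0)$. Finally, $\Lambda(\mC_0)$ is the image of $V_\Z$ under a diagonal matrix in $\SL_n(\R)\subseteq G_K$.
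\end{proof}

\begin{lemma}\label{lem:tight}
For a random code we have $\E\,A(\Lambda(\mC))\le1+3^N$.
\end{lemma}
\begin{proof}
Let $x=p^jx'$ with $0\le j<s$ and $x'\in V_\Z\setminus pV_\Z$. Then $x\in\hat\mC$ if and only if $x'$ lies in $\mC$ modulo $p^{s-j}$. The group $\GL_n(S)$ is transitive on the words that are nonzero modulo $p$, so this has probability
\[
p^{-(s-j)m(n-k)}\,\frac{1-p^{-mk}}{1-p^{-mn}}\le p^{-(s-j)m(n-k)}.
\]
At most $(3\rho)^N$ nonzero integer vectors have norm at most $\rho$. For $0<\varepsilon<1$, no nonzero vector of $MV_\Z$ has norm at most $\varepsilon M^{1-k/n}$. Thus
\[
\Pr\bigl(\lambda_1(\Lambda(\mC))\le\varepsilon\bigr)\le\sum_{j=0}^{s-1}\bigl(3\varepsilon M^{1-k/n}p^{-j}\bigr)^Np^{-(s-j)m(n-k)}
=(3\varepsilon)^N\sum_{j=0}^{s-1}p^{-jmk}\le2(3\varepsilon)^N.
\]
Integrating gives $\E\,\lambda_1(\Lambda(\mC))^{-1}\le1+3^N$. This expectation equals $\E\,A(\Lambda(\mC))$, as the distribution of $\mC$ is invariant under $\SL_n(\Z)$.
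\end{proof}

\begin{lemma}\label{lem:BC}
For a random code, $B(\Lambda(\mC))$ and $C(\Lambda(\mC))$ tend to infinity in probability.
\end{lemma}
\begin{proof}
Every code has an information set, and there are only $\binom nk$ candidates. By symmetry we may therefore condition on
\[
\mC=\{(u,uP):u\in S^k\},
\]
with $P$ uniform in $S^{k\times(n-k)}$. Let $a=P_{11}$, and fix $T>0$.

Let $W\subseteq\R^m$ be a rational subspace of dimension $0<w<m$. Put $W_\Z=W\cap\Z^m$, and let $\bar W\cong\mR^w$ be the image of $W_\Z$ in $S$. The index of $\hat\mC\cap W_\Z^n$ in $W_\Z^n$ is $M^{nw}/|\mC\cap\bar W^n|$, so
\[
\covol\bigl(\Lambda(\mC)\cap(W\otimes\R^n)\bigr)=\covol(W_\Z)^n\cdot\frac{M^{kw}}{|\mC\cap\bar W^n|}.
\]
The last factor is the size of the image of the map $\bar W^k\to(S/\bar W)^{n-k}$, $u\mapsto uP$, and in particular it is at least $1$. So only the finitely many $W$ with $1\le\covol(W_\Z)^n\le T$ can give a value of at most $T$. For each of them, a basis vector $u_0$ of $\bar W$ is a unit of $S$, so $u_0a$ is uniform in $S/\bar W\cong\mR^{m-w}$. The last factor is at least the additive order of this element, which is at most $T$ with probability at most $T/M$. This proves the claim for $B$.

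Now let $\beta\in\R^{m\times m}$ satisfy $\beta\hat\mC\subseteq\hat\mC$. The first columns of the elements of $\hat\mC$ run through all of $\Z^m$, so $\beta$ is an integer matrix. Hence only finitely many $\beta\notin K$ with $\|\beta\|\le T$ have to be considered, and we fix one. Applying it to the codewords with information part $(u,0,\dots,0)$ shows that $a$ lies in the additive group
\[
S_\beta=\{a'\in S:\beta(ua')=\beta(u)a'\text{ for all }u\in S\}.
\]
This has probability $1/c$, where $c=[S:S_\beta]$. From $cS\subseteq S_\beta$ we see that $c\beta$ is a multiplier. As no nonzero multiple of $\beta$ lies in $K$, the definition of the limit field forces $c\to\infty$. This proves the claim for $C$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge2$, $n\ge3$ and $1\le k<n$. Let $(S_i)$ be a sequence of based rings with $M_i\to\infty$ and limit field $K$, and let $\mC_i\subseteq S_i^n$ be a random code. Then the distribution of $\Lambda(\mC_i)$ converges weakly to $\mu_K$.
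\end{theorem}
\begin{proof}
Let $\varphi:\mX\to[-1,1]$ be continuous and let $\eta>0$. By Theorem \ref{thm:orbit} there is a $T$ such that
\[
\Bigl|\int\varphi\,d\nu_\Lambda-\int\varphi\,d\mu_K\Bigr|\le\eta
\]
for all rational $\Lambda\in\mX_K$ with $A(\Lambda)\le(1+3^N)/\eta$, $B(\Lambda)\ge T$ and $C(\Lambda)\ge T$. By Lemmas \ref{lem:inXK}--\ref{lem:BC} and Markov's inequality, $\Lambda(\mC_i)$ is such a lattice with probability at least $1-\eta-o(1)$. Invariance under $\SL_n(\Z)$ gives $\E\,\varphi(\Lambda(\mC_i))=\E\int\varphi\,d\nu_{\Lambda(\mC_i)}$. This differs from $\int\varphi\,d\mu_K$ by at most $3\eta+o(1)$.
\end{proof}

\section{$S$-linear Lee Metric Codes}
We use the mean value theorem of Siegel \cite{siegel}, in Weil's form over number fields \cite{weil}. It states that the $\mu_K$-average of the number of nonzero lattice vectors in a Borel set $\Omega\subseteq V$ is the volume of $\Omega$. For primitive vectors, the average is the volume divided by $\zeta(N)$. For $\mu_\Q$ and $N\ge3$, Rogers \cite{rogers} showed that the average number of ordered pairs of linearly independent primitive vectors in $\Omega$ is the square of the latter quantity.

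The $\ell_1$-ball of radius $\tau$ has volume $(2\tau)^N/N!$. For $\kappa>0$ we define
\[
\Phi_K(\kappa):=\mu_K\{\Lambda:\lambda_1(\Lambda)\ge\tau\},\qquad\text{where }\ \frac{(2\tau)^N}{N!}=\kappa .
\]
We say that a sequence of distances $(d_i)$ has \emph{volume} $\kappa$ if
\[
\mathbf v^L(S_i^n,d_i)\sim\kappa\,|S_i|^{n-k}.
\]
The GV bound corresponds to $\kappa=1$.

\begin{theorem}\label{thm:lee}
In the setup of Theorem \ref{thm:main}, let $(d_i)$ have volume $\kappa\in(0,\infty)$. Then
\[
\lim_{i\to\infty}\delta^L(S_i^n,k,d_i)=\Phi_K(\kappa).
\]
\end{theorem}
\begin{proof}
The quantity $|S_i|^{n-k}$ tends to infinity and is $o(M_i^N)$. So $d_i\to\infty$, and $d_i\le M_i/2$ for large $i$. In this range $\mathbf v^L(S_i^n,d_i)\sim(2d_i)^N/N!$, which gives $d_i\sim\tau M_i^{1-k/n}$. By the mean value theorem, the set $\{\lambda_1=\tau\}$ has $\mu_K$-measure zero. The statement follows from \eqref{eq:leelattice} and Theorem \ref{thm:main}.
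\end{proof}

Let $\Delta_N$ be the largest density of a lattice packing of $\R^N$ by $\ell_1$-balls, i.e., by cross-polytopes. Thus the supremum of $\lambda_1$ on $\mX$ is $(N!\,\Delta_N)^{1/N}$.

\begin{proposition}\label{prop:Phi}
Let $\kappa>0$ and $\lambda=\kappa/(2\zeta(N))$.
\begin{itemize}
\item[(i)] For every $K$ we have $1-\lambda\le\Phi_K(\kappa)<1$.
\item[(ii)] We have $\Phi_\Q(\kappa)\le\min\{1/(1+\lambda),\,1-\lambda+\lambda^2/2\}$.
\item[(iii)] We have $\Phi_\Q(\kappa)>0$ if and only if $\kappa<2^N\Delta_N$.
\item[(iv)] If $K\ne\Q$, then the functions $\Phi_K$ and $\Phi_\Q$ are different.
\end{itemize}
\end{proposition}
\begin{proof}
Let $J$ be the number of pairs $\pm x$ of primitive lattice vectors in the open ball of volume $\kappa$. Under $\mu_K$ we have $\Phi_K(\kappa)=\Pr(J=0)$ and $\E J=\lambda$, which gives the lower bound in (i). The measure $\mu_K$ has support $\mX_K$, and $\SL_n(\R)V_\Z$ contains lattices with arbitrarily short vectors. This gives the upper bound.

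Under $\mu_\Q$, Rogers' formula reads $\E\,J(J-1)=\lambda^2$. Hence (ii) follows from the Cauchy-Schwarz and Bonferroni inequalities. For (iii), the set $\{\lambda_1\ge\tau\}$ differs from the open set $\{\lambda_1>\tau\}$ by a null set. The latter has positive measure exactly when it is non-empty.

For (iv), take $\alpha\in\mO\setminus\Z$, and let $c\ge1$ be its operator norm for $\ell_1$. If $x$ is a nonzero vector of $\Lambda\in\mX_K$, then $x$ and $\alpha x$ are linearly independent vectors of $\Lambda$. So $J\ge2$ whenever $\lambda_1(\Lambda)<\tau/c$, and therefore
\[
\lambda=\E J\ge\bigl(1-\Phi_K(\kappa)\bigr)+\bigl(1-\Phi_K(\kappa c^{-N})\bigr).
\]
If $\Phi_K=\Phi_\Q$, then by (ii) the right-hand side is at least $(1+c^{-N})\lambda-\lambda^2$. This is impossible for small $\kappa$.
\end{proof}

For $K=\Q$, the bounds $1-\lambda$ and $1/(1+\lambda)$ have the same shape as those in \cite[Theorem 4.2]{hww}. There the volume of the ball is divided by $|S|^{n-k+1}$, whereas here it is divided by $2\zeta(N)|S|^{n-k}$.

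\begin{corollary}\label{cor:gv}
Let $m\ge2$, $n\ge3$ and $1\le k<n$. Let $(S_i)$ be any sequence of based rings with $p_i\to\infty$, and let $(d_i)$ have volume $1$. Then
\[
\frac12<\liminf_{i\to\infty}\delta^L(S_i^n,k,d_i)\le\limsup_{i\to\infty}\delta^L(S_i^n,k,d_i)<1 .
\]
If the sequence has limit field $\Q$, then the limit exists and is less than $0.63$.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:fields} and Theorem \ref{thm:lee}, every limit point has the form $\Phi_K(1)$. We apply Proposition \ref{prop:Phi}, where $0.4914<\lambda<1/2$ because $N\ge6$.
\end{proof}

\begin{corollary}\label{cor:best}
In the setup of Theorem \ref{thm:main}, let $K=\Q$. Then the largest minimum Lee distance of a free $S_i$-linear code of rank $k$ is
\[
(1+o(1))\,(N!\,\Delta_N)^{1/N}M_i^{1-k/n}.
\]
No additive subgroup of $S_i^n$ of the same size does asymptotically better. Every smaller constant is reached by a proportion of the codes that is bounded away from zero.
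\end{corollary}
\begin{proof}
Equation \eqref{eq:leelattice} holds for every subgroup of size $|S_i|^k$, which gives the upper bound. The lower bound and the last statement follow from Theorem \ref{thm:lee} and Proposition \ref{prop:Phi}(iii).
\end{proof}

We now specialize to the \emph{power basis} $1,X,\dots,X^{m-1}$ of $S=\mR[X]/\langle h\rangle$. For an integer polynomial $f$, let $\|f\|$ be the largest absolute value of a coefficient. We define the \emph{height} of $h$ as
\[
\hgt(h):=\min\bigl\{\|f\|:0\ne f\in\Z[X],\ \deg f\le m,\ f=0\text{ in }S\bigr\}\le M .
\]
A polynomial $f$ in this set satisfies $f\equiv ch\pmod M$, where $c$ is its coefficient of $X^m$. If $\|f\|<M$, then $c\ne0$. So for $T<M$ at most $(2T+1)^{m+1}T^m$ polynomials $h$ have height at most $T$, while there are at least $M^m/(2m)$ choices for $h$. In this sense, the height of almost all $h$ tends to infinity with $M$.

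\begin{theorem}\label{thm:power}
Let the rings $S_i$ carry the power bases of polynomials $h_i$, and let $M_i\to\infty$.
\begin{itemize}
\item[(i)] If $\hgt(h_i)\to\infty$, then the limit field is $\Q$.
\item[(ii)] If all $h_i$ are reductions of one monic $f\in\Q[X]$, then the limit field is $\Q[F]\cong\Q[X]/\langle f\rangle$, where $F$ is the companion matrix of $f$.
\item[(iii)] Let $n\ge3$ and $p_i\to\infty$. Then the densities at volume $\kappa$ converge to $\Phi_\Q(\kappa)$ for every $\kappa>0$ if and only if $\hgt(h_i)\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Identify $\Z^m$ with the integer polynomials of degree less than $m$. Let $\beta$ be a multiplier, and put $f_j=\beta(X^j)$. For $0\le j\le m-2$, the polynomial $Xf_j-f_{j+1}$ has degree at most $m$, has coefficients bounded by $2\|\beta\|$, and vanishes in $S$. If $\hgt(h)>2\|\beta\|$, all these polynomials are zero. Then $X^{m-1}f_0=f_{m-1}$ has degree less than $m$, so $f_0$ is constant and $\beta$ is scalar.

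(ii) An integer matrix is a multiplier of $S_i$ if and only if it commutes with $F$ modulo $M_i$. This holds for all $i$ if it lies in the centralizer $\Q[F]$ of $F$, and for only finitely many $i$ otherwise.

(iii) One direction follows from (i) and Theorem \ref{thm:lee}. If the height does not tend to infinity, then one nonzero integer polynomial $f$ satisfies $f\equiv ch_i\pmod{M_i}$ for infinitely many $i$, where $c\ne0$ is its coefficient of $X^m$. For large $i$ of this kind, $h_i$ is the reduction of $f/c$. By (ii), this subsequence has a limit field of degree $m$, and Proposition \ref{prop:Phi}(iv) applies.
\end{proof}

For example, let $S=\F_{p^2}$ with $p\equiv3\pmod4$, and let $n\ge3$. For $h=X^2+1$ the limit field is $\Q(\sqrt{-1})$, and multiplication by $\sqrt{-1}$ preserves the $\ell_1$-norm. Short vectors thus come in quadruples, and by the mean value theorem the density at the GV bound tends to a limit of at least $3/4$. For almost all other presentations of the same field, the limit is below $0.63$.

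Theorem \ref{thm:power} also covers a growing nilpotency index. Fix $p$ and a monic polynomial $h$ over the $p$-adic integers that is irreducible modulo $p$, and let $s\to\infty$. If $h$ has rational coefficients, then (ii) applies. Otherwise the heights of its reductions tend to infinity, and (i) applies.

Finally, we show that the assumption $n\ge3$ in Theorem \ref{thm:main} cannot be dropped. The obstruction is the symplectic structure known from NTRU lattices \cite{ghn}.

\begin{proposition}
Let $m\ge2$, $n=2$ and $k=1$. There is a sequence of based rings with limit field $\Q$ for which all lattices $\Lambda(\mC)$ lie in a fixed proper closed subset of $\mX$.
\end{proposition}
\begin{proof}
Let $s=1$ and $p\equiv1\pmod m$, and take the power basis of $h=X^m-a$, where $a$ is a primitive root modulo $p$. Such a binomial is irreducible. The number of primitive roots tends to infinity with $p$, so we can choose $a$ with $\hgt(h)\to\infty$.

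For $u,u'\in S$, the coefficient of $X^{m-1}$ in $uu'$ is $\sum_ju_ju'_{m-1-j}$, independently of $a$. Hence the coefficient of $X^{m-1}$ in $x_1y_2-x_2y_1$, for $x,y\in S^2$, is the reduction of a fixed nondegenerate alternating form $\omega$ on $V_\Z$. It vanishes on every code of rank $1$, so $\omega$ takes integer values on $\Lambda(\mC)=p^{-1/2}\hat\mC$. This is a closed condition on $\mX$. It is a proper one, since $\SL_{2m}(\R)$ is connected and does not preserve $\omega$.
\end{proof}

\section{Concluding Remarks}
For fixed length $n\ge3$ and $p\to\infty$, we determined all limits of the density of free codes over a Galois ring in the Lee metric. For no choice of bases are the codes at the GV bound dense, so the assumption on scalar multiplication in \cite{hww} is needed for the result and not only for the technique. Linearity over the extension affects the limit only through the multipliers that remain bounded. For almost all power bases these are just the integers, and linearity then costs nothing asymptotically. Since Theorem \ref{thm:main} concerns the lattices themselves, it also gives the limiting densities for the distance induced by any other norm on $V$, such as the Euclidean one.

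Our proof gives no rate of convergence. We also leave open the classification of the limits for $n=2$, and the case of codes that are linear over a subring when the basis of $S$ is not a product basis.

\end{document}
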